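# Optimal Greedy Approximation for Convex Losses of Bounded Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's greedy algorithm minimizes a convex function over a convex hull with error 8M/(k+3), where M bounds the Hessian. We remove the smoothness assumption for expected losses of scalar predictors with a known bounded range. For every continuous convex loss, we give a greedy algorithm with error at most 13σ_k after k steps, where σ_k is the expected uniform error of the k-th Bernstein polynomial of the loss. For nonatomic input distributions, σ_k is exactly the error of the best k-term convex combination in the worst case over dictionaries, so the rate is optimal for each individual loss. For such distributions we also give a variational formula for the exact minimax error of deterministic k-step greedy algorithms. We evaluate it for the squared loss, and for the hinge loss with noise-free labels.

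## 1 Introduction

Many learning methods build a predictor as a convex combination of basic predictors taken from a dictionary. Each new term costs one search through the dictionary and makes the model larger. We therefore want to know how small the loss can be made with k searches.

Building on the work of Jones [11], Zhang [25] proved that a greedy algorithm has error at most 8M/(k+3) for any convex objective whose Hessian is bounded by M on the convex hull. The Frank–Wolfe method [7], which searches with linear functionals only, has a similar bound. Its order is optimal over the class of smooth objectives [10, 13, 21], and its leading constant was recently reduced in [19]. Weaker smoothness classes are treated in [6, 13, 26], and faster rates for dictionaries of small entropy in [15].

These bounds describe the objective through a smoothness class. They do not tell us the best rate for a given loss, which may have kinks, or curvature that blows up at the ends of the range of the predictors. We answer this question in the worst case over dictionaries with a prescribed range. Our upper bounds hold for all input distributions, and our lower bounds for nonatomic ones.

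The first result concerns scalar predictors. A greedy algorithm applied to a Bernstein polynomial of the loss is within a factor 13 of the worst-case error of best k-term approximation. This holds for every continuous convex loss and every k. The second result determines the minimax error of deterministic greedy algorithms exactly, and also allows multiclass predictions. It comes with a matching algorithm, which in general uses tables of size exponential in k. To our knowledge both results are new. As a by-product, we halve Zhang's bound in his original setting.

Several ingredients have earlier sources. The k-term benchmark is Maurey's sampling argument [20]. Smoothing before a greedy method is used in [13], and secants replace gradients in the boosting algorithm of [18]. The closest precedents for our exact result are boosting by majority [8] and drifting games [22]. There the weak learner has a prescribed edge, whereas we compete with the unknown best element of the convex hull. Our proof combines minimax duality as used in online learning [1] with a resisting oracle in the manner of [17, 9].

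Section 2 states the problem and the algorithm. Section 3 proves the upper and lower bounds. Section 4 applies them to regression, classification and density estimation, and Section 5 concludes.

## 2 General Algorithm

Let x have distribution P. A *dictionary* is a nonempty set S of measurable functions of x with values in [0,1], and co(S) is the set of their finite convex combinations. We wish to minimize

$$f(v)=E_x\,\ell_x(v(x)),\qquad v\in \mathrm{co}(S),\tag{1}$$

and we write Δf(v) = f(v) − inf_{co(S)} f. Throughout, ℓ_x(u) is measurable in x, convex and continuous in u, and E_x max_u |ℓ_x(u)| < ∞.

A loss L(p,y) for predictors with a(x) ≤ p(x) ≤ b(x) takes this form with

$$\ell_x(u)=E\big[L(a(x)+(b(x)-a(x))u,\;y)\mid x\big].$$

Zhang's algorithm chooses s ∈ S and α ∈ [0,1] at step t to minimize f((1−α)v^{t−1}+αs). His constant is M = sup_{v,v′∈co(S)} vᵀ∇²f(v′)v.

We use a different measure of difficulty. Write 𝔼 for expectation over auxiliary randomness. For a continuous convex function ℓ on [0,1], let

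$$B_n\ell(u)=\mathbb E\,\ell(N/n),\qquad N\sim\mathrm{Bin}(n,u),$$

be its Bernstein polynomial. Jensen's inequality gives ℓ ≤ B_{n+1}ℓ ≤ B_nℓ. Define

$$\sigma_n(\ell)=\max_u\,[B_n\ell(u)-\ell(u)],\qquad \sigma_n=E_x\,\sigma_n(\ell_x).$$

By Bernstein's approximation theorem and dominated convergence, σ_n → 0.

**Algorithm 2.1 (Bernstein greedy approximation)**

> given v⁰ ∈ co(S) and degrees 1 ≤ n₁ ≤ n₂ ≤ …
>
> for t = 1, 2, …
>
> 1. let α = 2/(t+1) and ψ_x = B_{n_t}ℓ_x
> 2. let g(x) = ψ_x((1−α)v^{t−1}(x)+α) − ψ_x((1−α)v^{t−1}(x))
> 3. find s_t ∈ S that minimizes E_x g(x)s(x)
> 4. let v^t = (1−α)v^{t−1} + αs_t
>
> end

The iterate v^k has at most k terms, and each step uses one linear minimization over S. Since B_n is linear, it can be applied to L(·,y) one example at a time. As in [25], we assume that minima over S are attained.

## 3 Approximation bound

Call the loss *simple* if x ↦ ℓ_x takes finitely many values. The space of continuous functions is separable, so for every ε > 0 there is a simple convex loss ℓ′ with E_x max|ℓ_x−ℓ′_x| ≤ ε. Passing to ℓ′ changes Δf, σ_k, and the quantity V_k defined below by at most 2ε. We may therefore assume a simple loss in the proofs of Proposition 3.1 and Theorem 3.2.

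We begin with the benchmark. Let co_k(S) denote the convex combinations of at most k elements of S.

**Proposition 3.1** *For every dictionary, inf_{v∈co_k(S)} Δf(v) ≤ σ_k. If P is nonatomic, the supremum of the left side over finite {0,1}-valued dictionaries equals σ_k.*

*Proof.* Given z ∈ co(S), draw s₁,…,s_k independently according to its weights. For fixed x, round each s_i(x) independently to 0 or 1, preserving its mean. By Jensen's inequality,

$$\mathbb E\,\ell_x\Big(\frac1k\sum_i s_i(x)\Big)\le B_k\ell_x(z(x))\le \ell_x(z(x))+\sigma_k(\ell_x).$$

Integrating over x proves the first claim.

For the second claim, partition the input space into finitely many cells on which the loss is constant. On each cell let u(x) be a fixed maximizer of B_kℓ_x−ℓ_x, and let s₁,…,s_N be independent Bernoulli variables with this mean. They exist because P is nonatomic.

For any k of these functions, f(∑w_is_i) is convex and symmetric in the weights. It is therefore at least its value at uniform weights, which is f(u)+σ_k. The loss of the average of all N functions tends to f(u) as N → ∞. □

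The next lemma bounds one step. It needs a bound on the curvature only after multiplication by u(1−u).

**Lemma 3.1** *Let ψ be convex and continuous on [0,1], and twice continuously differentiable on (0,1), with u(1−u)ψ″(u) ≤ K. Let v,s,z ∈ [0,1], α ∈ (0,1], and g = ψ((1−α)v+α) − ψ((1−α)v). Then*

$$\psi((1-\alpha)v+\alpha s)\le(1-\alpha)\psi(v)+\alpha\psi(z)+g\,(s-z)+\frac{K\alpha^2}{2-\alpha}.$$

*Proof.* Put u₀ = (1−α)v and u₁ = u₀+α, so that u₀ ≤ v ≤ u₁. Let c be the affine function that agrees with ψ at u₀ and u₁. Its slope is g/α, so

$$\psi(u_0+\alpha s)\le c(u_0+\alpha s)=(1-\alpha)c(v)+\alpha c(z)+g\,(s-z).$$

It remains to bound D = (1−α)(c−ψ)(v) + α(c−ψ)(z).

Outside [u₀,u₁] we have c ≤ ψ. Inside it,

$$(c-\psi)(u)=\int_{u_0}^{u_1}G(u,a)\psi''(a)\,da,\qquad G(u,a)=\frac{(\min(u,a)-u_0)(u_1-\max(u,a))}{\alpha}\le G(a,a).$$

Using v−u₀ = αv and u₁−v = α(1−v), we find

$$(1-\alpha)G(v,a)+\alpha G(a,a)=\begin{cases}(a-u_0)(1-a),&a\le v,\\ a(u_1-a),&a\ge v.\end{cases}$$

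Hence, wherever z lies,

$$D\le K\int_{u_0}^{v}\frac{a-u_0}{a}\,da+K\int_v^{u_1}\frac{u_1-a}{1-a}\,da=K\,[\alpha+(1-\alpha)\ln(1-\alpha)],$$

with 0 ln 0 = 0. The inequality ln(1−α) ≤ −2α/(2−α) completes the proof. □

We next show that σ_n controls the weighted curvature of the Bernstein polynomial. With an unspecified constant, this follows from the strong converse theorems of Knoop and Zhou [12] and Totik [24]. Convexity permits a short direct proof.

**Lemma 3.2** *For every continuous convex ℓ on [0,1] and every n ≥ 1,*

$$0\le u(1-u)(B_n\ell)''(u)\le 6n\,\sigma_n(\ell).$$

*Proof.* Let ψ = B_nℓ. Differentiating twice gives

$$h(u):=u(1-u)\psi''(u)=\sum_{j=1}^{n-1}c_ju^j(1-u)^{n-j}.$$

Each c_j is a positive multiple of a second difference of ℓ, so c_j ≥ 0. We may assume that h has a positive maximum K = h(z), where 0 < z < 1.

The numbers π_j = c_jz^j(1−z)^{n−j}/K sum to one, and h′(z) = 0 gives ∑jπ_j = nz. In particular nz ≥ 1 and n(1−z) ≥ 1. Put

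$$a=\frac{u-z}{z},\qquad b=\frac{z-u}{1-z},\qquad r=\frac{\sqrt n\,(u-z)}{\sqrt{z(1-z)}}.$$

Then za+(1−z)b = 0 and r² = nza²+n(1−z)b². It follows that |a|,|b| ≤ |r|.

Suppose |r| < 1. We apply in turn the weighted arithmetic–geometric mean inequality, the bound (1+a)e^{−a} ≥ 1−a² and its analogue for b, and Bernoulli's inequality:

$$\begin{aligned}\frac{h(u)}K=\sum_j\pi_j(1+a)^j(1+b)^{n-j}&\ge(1+a)^{nz}(1+b)^{n(1-z)}\\&\ge(1-a^2)^{nz}(1-b^2)^{n(1-z)}\ \ge\ 1-r^2.\end{aligned}$$

Since ab ≤ 0, we also have u(1−u) = z(1−z)(1+a)(1+b) ≤ z(1−z)(1+|r|). Therefore

$$\psi''(u)\ge\frac{K(1-|r|)}{z(1-z)}.$$

This also holds when |r| ≥ 1, because ψ″ ≥ 0. Integrating twice from z yields

$$\psi(u)-\psi(z)-\psi'(z)(u-z)\ge\frac Kn\Big(\frac{r^2}2-\frac{|r|^3}6\Big).$$

Now take u = N/n with N ∼ Bin(n,z). Then 𝔼r² = 1 and

$$\mathbb E r^4=3+\frac1{nz}+\frac1{n(1-z)}-\frac6n\le4,$$

since one of the two middle terms is at most 2/n and the other at most 1. By Cauchy–Schwarz, 𝔼|r|³ ≤ 2. Consequently

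$$\frac K{6n}\le B_n\psi(z)-\psi(z)=B_n(B_n\ell-\ell)(z)\le\sigma_n(\ell).\qquad\square$$

**Theorem 3.1** *For every loss and dictionary as in Section 2, Algorithm 2.1 satisfies the following bounds.*

*(a) If n₁ = … = n_k = k, then Δf(v^k) ≤ 13σ_k.*

*(b) If n_t = t, then Δf(v^k) ≤ 91σ_k for all k ≥ 1 simultaneously.*

*(c) Suppose ℓ_x is twice continuously differentiable on (0,1) and u(1−u)ℓ_x″(u) ≤ K_x, with K_x integrable. If we take ψ_x = ℓ_x, then Δf(v^k) ≤ 2E_xK_x/(k+1) for all k ≥ 1.*

*Proof.* Fix z ∈ co(S). Let F_t(v) = E_x B_{n_t}ℓ_x(v(x)) and H_t = F_t(v^t)−f(z). We have f ≤ F_{t+1} ≤ F_t and F_t(z) ≤ f(z)+σ_{n_t}. The choice of s_t gives E_x g(s_t−z) ≤ 0.

Apply Lemmas 3.1 and 3.2 at each x and integrate. Since α²/(2−α) = 2/(t(t+1)), we obtain

$$t(t+1)H_t\le(t-1)t\,H_{t-1}+(2t+12n_t)\sigma_{n_t},$$

where the first term on the right is absent for t = 1. Summing over t and optimizing over z gives

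$$\Delta f(v^k)\le\frac1{k(k+1)}\sum_{t=1}^k(2t+12n_t)\sigma_{n_t}.\tag{2}$$

This proves (a). For (c), the same recursion holds with F_t = f and with last term 2E_xK_x.

For (b), let ψ = B_kℓ, K = 6kσ_k(ℓ), and J(u) = u ln u+(1−u)ln(1−u). By Lemma 3.2, KJ−ψ is convex. Relative entropy is at most the χ² divergence, so for 0 < u < 1 and N ∼ Bin(t,u),

$$B_t\psi(u)-\psi(u)\le K\,[B_tJ(u)-J(u)]\le K\,\frac{\mathbb E(N/t-u)^2}{u(1-u)}=\frac Kt.$$

Since ℓ ≤ ψ ≤ ℓ+σ_k(ℓ), this implies tσ_t ≤ (t+6k)σ_k. Substituting into (2) with n_t = t gives the bound (7+84)σ_k. □

The same bounds hold if step t is replaced by Zhang's joint minimization applied to F_t, since that step makes F_t at least as small. For nonatomic P, Proposition 3.1 shows that no method returning k terms can improve the worst-case bound (a) by more than a factor 13. This applies even to a method that knows the entire dictionary.

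We now determine the exact error that k searches allow. Here predictions may take values in the probability simplex T ⊂ ℝ^m, with vertices e₁,…,e_m, and ℓ_x is a continuous convex function on T. The scalar case is m = 2.

A *query* is a jointly measurable cost q_x(u), bounded in absolute value by an integrable function of x. Its answer is a minimizer of E_x q_x(s(x)) over s ∈ S. This includes linear minimization, and the greedy step for any prescribed α.

A *k-step algorithm* is deterministic and knows P and ℓ, but not S. It makes k adaptive queries and returns a convex combination of the answers. The *minimax error* is the infimum over these algorithms of the supremum of Δf over finite dictionaries and valid answers.

Consider random vertices ξ₁,…,ξ_k of T and a random point ζ ∈ T. Call their joint law *admissible* if

$$\mathbb E[\xi_t-\zeta\mid\xi_1,\dots,\xi_{t-1}]=0,\qquad t=1,\dots,k.\tag{3}$$

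The ξ_t are then conditionally identically distributed in the sense of [4]. For a probability vector w ∈ ℝ^k, define

$$V(\ell,w)=\max_{\text{admissible}}\mathbb E\Big[\ell\Big(\sum_tw_t\xi_t\Big)-\ell(\zeta)\Big],\qquad V_k=\min_wE_xV(\ell_x,w).\tag{4}$$

In the scalar case, restricting (4) to constant ζ forces the ξ_t to be independent and gives σ_k. Thus σ_k ≤ V_k.

We use two classical facts.

- **Minimax theorem** [23]. Suppose a function is continuous and concave in a variable from a compact convex set, and continuous and convex in a variable from a convex set. Then the maximum over the first and the infimum over the second can be interchanged.
- **Lyapunov's theorem** [16]. Let C be a measurable set in a nonatomic probability space. Given finitely many integrable functions and a probability vector π ∈ ℝ^m, there is a partition C₁,…,C_m of C such that each function's integral over C_a is π_a times its integral over C.

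**Lemma 3.3** *Given ℓ, w and ε > 0, there are continuous maps g_t : T^{t−1} → ℝ^m such that, for all s₁,…,s_k,z ∈ T,*

$$\ell\Big(\sum_tw_ts_t\Big)-\ell(z)\le V(\ell,w)+\varepsilon+\sum_tg_t(s_1,\dots,s_{t-1})\cdot(s_t-z).\tag{5}$$

*Proof.* First regard each g_t as a finite table indexed by sequences of vertices. Consider

$$\mathbb E\Big[\ell\Big(\sum_tw_t\xi_t\Big)-\ell(\zeta)-\sum_tg_t(\xi_1,\dots,\xi_{t-1})\cdot(\xi_t-\zeta)\Big]$$

as a function of these tables and of an arbitrary law on {e₁,…,e_m}^k × T. It is affine and continuous in each argument, and the set of laws is weakly compact.

The infimum over the tables is −∞ unless (3) holds. Hence the maximum over laws of this infimum is V(ℓ,w). The minimax theorem gives tables for which the expression is at most V(ℓ,w)+ε under every law. Point masses give (5) whenever the s_t are vertices.

For general s_t, apply this inequality to independent random vertices with means s_t, and take expectations. Extend each g_t to be affine in each argument. By independence, the right side becomes the right side of (5). Jensen's inequality handles the left side. □

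**Theorem 3.2** *For every k ≥ 1 and ε > 0, there is a k-step algorithm using only linear queries whose error is at most V_k+ε on every T-valued dictionary. If P is nonatomic, the minimax error of k-step algorithms equals V_k.*

*Proof.* Assume that the loss is simple, equal to ℓ_j on a cell X_j.

*Upper bound.* Choose w attaining V_k, and take the maps of Lemma 3.3 for each ℓ_j. At step t submit the query

$$q_x(u)=g_t(s_1(x),\dots,s_{t-1}(x))\cdot u,$$

using the maps for the cell containing x, and call the answer s_t. Return ∑w_ts_t. For z ∈ co(S), integrate (5) over x. Each term of the last sum has nonpositive integral, so the error is at most V_k+ε.

*Lower bound.* The tuples of admissible laws, one for each j, form a compact convex set. The expectation in (4) is affine in the laws and convex in w. By the minimax theorem, we can choose the laws so that

$$\mathbb E\,\ell_I\Big(\sum_tw_t\xi_t\Big)-\mathbb E\,\ell_I(\zeta)\ge V_k\quad\text{for every }w.\tag{6}$$

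Here I = j with probability P(X_j), and (ξ,ζ) then has the j-th law.

Append random vertices ξ_{k+1},…,ξ_N which, given I, ξ₁,…,ξ_k and ζ, are independent with mean ζ. By (3), for each t ≤ k,

$$\Pr(\xi_i=e_a\mid I,\xi_1,\dots,\xi_{t-1})\quad\text{is the same for all }i\ge t.\tag{7}$$

We construct vertex-valued functions s₁,…,s_N while running the algorithm. At stage t, the queries q¹,…,q^{min(t,k)} have been submitted. Let C be a cell of the partition generated by the X_j and s₁,…,s_{t−1}.

Split C into m pieces, in the proportions given by the conditional law of ξ_t for the corresponding history. By Lyapunov's theorem, we can do this simultaneously for the constant function 1 and for all functions x ↦ q^r_x(e_a) from submitted queries. Set s_t = e_a on the a-th piece. Null cells are split arbitrarily.

If t ≤ k, answer q^t with the minimizer of least index among s₁,…,s_t. This determines the next query, so the construction can continue.

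We check that the answers are valid for S = {s₁,…,s_N}. Every split from stage t onward is proportional for the functions q^t_x(e_a). For a cell C present at the start of stage t, and any i ≥ t, it follows that

$$\int_Cq^t_x(s_i(x))\,dP=\sum_a\Pr(\xi_i=e_a\mid\text{history of }C)\int_Cq^t_x(e_a)\,dP.$$

By (7), this does not depend on i. Thus s_t,…,s_N all have the same cost under q^t, and the answer minimizes that cost over S.

The output is therefore a convex combination of s₁,…,s_k. By construction, the cell index and (s₁,…,s_N) have the same joint law as (I,ξ₁,…,ξ_N). By (6), the loss of the output is at least 𝔼ℓ_I(ζ)+V_k. The loss of the average of s_{k+1},…,s_N tends to 𝔼ℓ_I(ζ) as N → ∞. This proves the lower bound. □

For scalar predictors and nonatomic P, the results so far give

$$\sigma_k\ \le\ \text{minimax error}\ =\ V_k\ \le\ 13\,\sigma_k .$$

The upper bound in Theorem 3.2 also covers Zhang's abstract problem for a finite set S: take a single input point, and let T be the simplex of weights on S. The following proposition compares the bounds. Its hypothesis is the consequence of the definition of M that Zhang's proof uses. The argument is a randomized form of pipage rounding [2].

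**Proposition 3.2** *Let S be a subset of a vector space, and let f be convex and twice differentiable on co(S). Suppose (s−s′)ᵀ∇²f(v)(s−s′) ≤ 4M for all s,s′ ∈ S and v ∈ co(S). Then Zhang's algorithm satisfies Δf(v^k) ≤ 4M/(k+3) for k ≥ 1. If every ℓ_x satisfies this hypothesis with S the vertex set of T, then V_k ≤ 4M/(k+3).*

*Proof.* Let ξ take finitely many values s_i ∈ S with probabilities π_i. The function

$$h(\pi)=f\Big((1-\alpha)v+\alpha\sum_i\pi_is_i\Big)-M\alpha^2\sum_i\pi_i^2$$

is concave along every line that transfers mass between two coordinates.

While π has two positive coordinates, move it randomly to an endpoint of the corresponding segment, preserving its mean. Each move shrinks the support and does not increase 𝔼h. The process ends at vertex i with the original probability π_i. Hence

$$\mathbb Ef((1-\alpha)v+\alpha\xi)\le(1-\alpha)f(v)+\alpha f(\mathbb E\xi)+M\alpha^2.\tag{8}$$

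The errors of Zhang's algorithm therefore satisfy H_t ≤ (1−α_t)H_{t−1}+Mα_t² for any α_t ∈ [0,1]. Take α₁ = 1 and α_t = 2/(t+2) for t ≥ 2. Then H₁ ≤ M, and induction gives H_t ≤ 4M(t+1)/(t+2)² ≤ 4M/(t+3) for t ≥ 2.

For the second claim, take any admissible law and put v_t = (1−α_t)v_{t−1}+α_tξ_t. Apply (8) conditionally on the past, followed by (3) and Jensen's inequality. The same recursion then holds for H_t = 𝔼ℓ_x(v_t)−𝔼ℓ_x(ζ). □

## 4 Examples

We return to the three applications considered in [25]. Statements of optimality refer to nonatomic P, and to the worst case over all dictionaries with the stated range.

### 4.1 Regression

Let L(p,y) = (y−p)², with Ey² < ∞ and predictors in [−A,A]. Zhang's bound is 16A²/(k+3), and the corresponding bound in [3] is 4A²/k. Here σ_k = A²/k, and the minimax error has a closed form.

**Proposition 4.1** *Let φ be the unique root of sin kφ = cos^kφ in (0,π/(2k)). Then V_k = A²cot²(kφ), and*

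$$\frac{\pi^2A^2}{4(\sqrt k+1)^2}\le V_k\le\frac{\pi^2A^2}{4k}.$$

*Proof.* Affine terms of the loss cancel in (4). After scaling, we may take ℓ(p) = p², ξ_t ∈ {−1,1} and ζ ∈ [−1,1]. Put

$$\tau=\tan\varphi,\qquad\theta_t=(k-t)\varphi,\qquad\rho_t=(1+\tau^2)^{k-t},\qquad c_t=\sqrt{\rho_t}\sin\theta_t.$$

Then c₀ = 1 and c_k = 0, so w_t = c_{t−1}−c_t = τ√ρ_t cos θ_t defines a probability vector. We also have ρ_t−1 = ∑_{j>t}τ²ρ_j and ρ₀−1 = cot²(kφ).

For an admissible law, let p_t = 𝔼[ζ | ξ₁,…,ξ_t]. Both d_t = ξ_t−p_{t−1} and b_t = p_t−p_{t−1} are martingale differences, and

$$Y:=\sum_tw_t\xi_t=p_0+\sum_t(w_td_t+c_tb_t).$$

By Cauchy–Schwarz, (w_td_t+c_tb_t)² ≤ ρ_t(τ²d_t²+b_t²). Since 𝔼ζ² ≥ 𝔼p_k², orthogonality gives

$$\begin{aligned}\mathbb EY^2-\mathbb E\zeta^2&\le\sum_t\mathbb E\big[\tau^2\rho_td_t^2+(\rho_t-1)b_t^2\big]\\&=\sum_t\tau^2\rho_t\,\mathbb E\Big[d_t^2+\sum_{j<t}b_j^2\Big]=(\rho_0-1)(1-p_0^2).\end{aligned}\tag{9}$$

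The last equality uses 𝔼ξ_t² = 1. Thus V_k ≤ cot²(kφ).

For the reverse inequality, let η_t = τ tan θ_t, which lies in [0,1) for 1 ≤ t ≤ k. Start with p₀ = 0, draw ξ_t with conditional mean p_{t−1}, and set p_t = p_{t−1}+η_td_t. With ζ = p_k, this law is admissible and gives equality in (9).

It remains to show that w minimizes 𝔼(∑w_tξ_t)² for this law. We have Y = ∑y_td_t with y_t = τ√ρ_t/cos θ_t. Writing D_t = 𝔼d_t², we find

$$D_{t+1}=(1-\eta_t^2)D_t,\qquad y_t=(1+\eta_t)y_{t+1},\qquad \xi_{t+1}-\xi_t=d_{t+1}-(1-\eta_t)d_t.$$

Hence 𝔼Y(ξ_{t+1}−ξ_t) = y_{t+1}D_{t+1}−(1−η_t)y_tD_t = 0 for every t < k. These are the optimality conditions for w.

Finally let δ = π/2−kφ. Since −ln(cos u)/u² increases on (0,π/2), we have cos δ = cos^kφ ≥ cos(√k φ). Thus δ ≤ π/(2(√k+1)) and φ ≥ π/(2(k+√k)). The two estimates follow from tan δ ≤ δ/(1−2δ/π) and tan²δ = (1+τ²)^k−1 ≥ kφ². □

For example, V₁ = A² and V₂ = 9A²/16. Since V_k/σ_k → π²/4, no k-step algorithm can replace the constant 13 in Theorem 3.1 by a universal constant below π²/4.

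### 4.2 Binary classification and boosting

Let the label y ∈ {−1,1} be a function of x. Take the hinge loss (1−yp)₊, with predictors in [−A,A] and A > 1. This loss is not differentiable, so Zhang's theorem does not apply. We show that

$$V_k=\sigma_k=2A\,\mathbb E\Big(\frac Nk-a\Big)_+,\qquad a=\frac{A-1}{2A},\quad N\sim\mathrm{Bin}(k,a).\tag{10}$$

By the central limit theorem, this is asymptotic to √((A²−1)/(2πk)).

After the substitution u = (1−yp/A)/2, the loss is 2Aℓ(u) with ℓ(u) = (u−a)₊. We use the binomial potential of Cover [5] and Freund [8]:

$$\Phi_t=\mathbb E_{N'}\,\ell\Big(\frac{\xi_1+\dots+\xi_t+N'}k\Big),\qquad N'\sim\mathrm{Bin}(k-t,a).$$

We have Φ_t−Φ_{t−1} = g_t(ξ_t−a), where g_t ∈ [0,1/k] depends only on ξ₁,…,ξ_{t−1}. For any admissible law, (3) gives

$$\mathbb E\,\ell\Big(\frac1k\sum_t\xi_t\Big)=\Phi_0+\mathbb E\Big[(\zeta-a)\sum_tg_t\Big]\le\Phi_0+\mathbb E\,\ell(\zeta).$$

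Since Φ₀ = B_kℓ(a)−ℓ(a), we obtain V_k ≤ 2AΦ₀ ≤ σ_k ≤ V_k, which proves (10).

For this loss, k linear searches give the same worst-case error as choosing the best k terms with full knowledge of the dictionary.

### 4.3 Mixture density estimation

Suppose all mixture components lie between envelopes 0 < a(x) ≤ b(x), with ln a and ln b integrable. Take the loss −ln p. Fix x, and let Y be the average of k independent {a,b}-valued variables with mean z. Then

$$\mathbb E\frac zY=1+\mathbb E\frac{(Y-z)^2}{zY}\le1+\frac{(z-a)(b-z)}{kza}\le1+\frac b{ka}.$$

Jensen's inequality and Theorem 3.1(a) give

$$\Delta f(v^k)\le13\,E_x\ln\Big(1+\frac{b(x)}{k\,a(x)}\Big).$$

This tends to zero under the stated integrability alone. The same envelopes bound Zhang's M only by E_x(b/a)². The bound of Li and Barron [14] involves a constant depending on the target mixture, and is not directly comparable.

Components that vanish can be handled with the Hellinger loss. Let x have density p₀, let the components satisfy 0 ≤ p ≤ b, and assume Q = ∫√(bp₀) < ∞. Half the squared Hellinger distance is 1−E_x√(p/p₀). Up to an additive constant, ℓ_x(u) = −√(b(x)/p₀(x)) √u.

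For Y = N/k with N ∼ Bin(k,u) and u > 0,

$$\sqrt u-\mathbb E\sqrt Y=\frac{\mathbb E(\sqrt Y-\sqrt u)^2}{2\sqrt u}\le\min\Big(\sqrt u,\frac1{2k\sqrt u}\Big)\le\frac1{\sqrt{2k}}.$$

At u = 1/(4k), the inequality √N ≤ N shows that the left side is at least 1/(4√k). Hence

$$\frac Q{4\sqrt k}\le\sigma_k\le\frac Q{\sqrt{2k}},$$

and Algorithm 2.1 has error O(k^{−1/2}).

A uniform bound on the curvature of a smoothed loss does not give this rate. Any twice differentiable function within ε of −√u has second derivative at least a constant times ε^{−3} somewhere. To see this, take a second difference at 0 with step a sufficiently large multiple of ε². The resulting bound ε+ε^{−3}/k is at best of order k^{−1/4}.

## 5 Conclusion

For scalar predictors with a known bounded range, the Bernstein error of the loss replaces the Hessian bound in Zhang's theorem. It gives a rate for every continuous convex loss. For nonatomic inputs, this rate is optimal up to an absolute constant in the worst case over dictionaries. Replacing independent samples by conditionally identically distributed ones gives the exact minimax error of deterministic greedy algorithms.

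Two questions remain. The best universal constant in V_k ≤ Cσ_k lies between π²/4 and 13, and we do not know its value. For multiclass predictions, Theorem 3.2 is exact, but we have no efficient counterpart of Algorithm 2.1.
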